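# The Hidden Switching Cost of Policy Updates in Non-stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time agent must execute its policy while that policy is still being updated. Lee et al. (2024) proposed alternating pauses with natural policy gradient steps toward a forecast of the optimal $Q$ function, and supported the pauses with an upper bound on the dynamic regret. We ask what a half-updated policy costs. Even with exact forecasts, it can lose order $H$ times more than the stale policy it replaces, where $H$ is the effective horizon. Changing the forecast therefore carries a switching cost that the model never imposes. We determine this cost, and with it the best worst-case regret of any schedule, up to absolute constants and for every pattern of drift. For a variation budget $B$, a step size $\alpha$ and $T$ episodes, put $\nu=B/(\alpha T)$. Continual updating has worst-case regret $\Theta(HT\min\{1,H\nu\})$. The optimum is $\Theta(HT\min\{1,\sqrt{\nu\log(1+H^2\nu)}\})$, and periodic pausing attains it. For all drifts of small amplitude, a single schedule is order-optimal, and it updates during a $\Theta(\log H/H)$ fraction of the time.

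## 1. Introduction

Real-time reinforcement learning (RL) does not wait for its optimizer. The environment drifts while the policy is being improved, and whichever iterate is current gets executed. Lee, Jin, Lavaei and Sojoudi (2024) model this with an agent that forecasts a future optimal $Q$ function and takes one natural policy gradient (NPG) step toward it per episode. After some steps, the agent holds its policy until the next forecast. They choose the ratio of updating to holding by minimizing an upper bound on the dynamic regret. A smaller upper bound need not mean a smaller regret, and it is not evident how ignoring correct information could help.

In this paper, we ask: *what does the agent lose by executing a half-updated policy?* The answer shows when pausing lowers the regret itself, by how much, and which schedule is best.

To see the mechanism, consider an agent that can commit to one of two absorbing goals or wait. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. The right goal costs nothing, the wrong goal costs $r\le 1/H$ per step, and waiting costs $\gamma Hr/4$ per step. At some time the goals swap roles. NPG then moves its logits along the segment from the old optimal $Q$ function to the new one.

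| Logits | Old goal | New goal | Wait | Greedy policy's regret after the swap |
|---|---|---|---|---|
| Old | $0$ | $-\gamma Hr$ | $-\gamma Hr/4$ | $\gamma Hr$ |
| Halfway | $-\gamma Hr/2$ | $-\gamma Hr/2$ | $-\gamma Hr/4$ | $\gamma H^2r/4$ |
| New | $-\gamma Hr$ | $0$ | $-\gamma Hr/4$ | $0$ |

Both $Q$ functions value waiting as though the right goal will be chosen next, so their average prefers to wait forever. An agent that follows every new forecast can spend a constant fraction of its time in this condition. An agent that finishes one update and then holds passes through it only occasionally.

Section 3 formulates the problem, and Section 4 describes two pausing schedules. In Subsection 5.1, we determine the worst-case regret of every mixture of optimal $Q$ functions, using one environment that is hard for all mixtures at once (Theorem 5.1). Our main result, Theorem 5.3, shows that scheduling is equivalent to a tracking problem with an explicit switching cost. Subsection 5.2 derives tight rates under a variation budget (Theorem 5.4), an optimal update ratio that does not depend on the drift (Theorem 5.5), and an online guarantee (Proposition 5.7). All proofs are in the appendices.

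### Notations

We write $[T]=\{1,\dots,T\}$, and $\mathbf 1_j$ is the point mass at $j$. Inequalities between vectors hold entrywise, and logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants only.

## 2. Related works

### Update schedules in non-stationary RL

Chandak et al. (2020) optimize a forecast of future performance, and Lee et al. (2023) trade training time against drift. The update-and-hold scheme studied here is due to Lee et al. (2024). Musavi and Ornik (2026) and Musavi et al. (2026) bound the regret of skipping updates when resources are limited. Wang et al. (2026) prove upper bounds for mirror descent with a scheduled entropy weight, and Patel (2026) studies tracking under an explicit movement budget. In our setting updates are free and their number is unlimited. To our knowledge, no lower bound over all update-and-hold schedules was known, nor a proof that pausing lowers the regret by more than a constant factor.

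### Mixtures of optimal Q functions

Acting on an average of optimal $Q$ functions is known to be over-optimistic. This happens in the QMDP heuristic, whose policies can loop forever (Littman et al., 1995), in reward decomposition (Russell and Zimdars, 2003), and in policy composition (Haarnoja et al., 2018). Our opening example is an instance of that effect. Our one-episode upper bound is the argument of Singh and Yee (1994). Our contributions are the matching lower bound and the scheduling theory that follows from it.

### Switching costs

The tracking problem we obtain is page migration (Black and Sleator, 1989) with a concave movement cost. Our online rule adapts the coin flips of Westbrook (1994) and Meyerson (2001). The hard environment uses a menu of the kind used for price discrimination (Mussa and Rosen, 1978). The proof of Theorem 5.5 uses the classical comparison between $K$-functionals and moduli of continuity (DeVore and Lorentz, 1993).

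## 3. Problem Statement

**Time-elapsing Markov decision process.** In round $t\in[T]$, the agent runs one episode from a fixed state $s_0$ of the finite MDP $\mathcal M_t=\langle\mathcal S,\mathcal A,P_t,R_t,\gamma\rangle$. The available actions may depend on the state, rewards lie in $[-1,0]$, and $\gamma\in[1/2,1)$. We use untruncated discounted returns, so $H=1/(1-\gamma)\ge2$ denotes the effective horizon. The dynamic regret is
$$\mathfrak R(T)=\sum_{t=1}^T\big(V_t^*(s_0)-V_t^{\pi_t}(s_0)\big)\le HT.$$

**Drift profile.** A *drift profile* is a pseudometric $d\le1$ on $[T]$. The class $\mathcal E(d)$ consists of the environments that satisfy, for all $i,t$,
$$\min\Big\{1,\ \|R_i-R_t\|_\infty+H\max_{s,a}\|P_i(\cdot|s,a)-P_t(\cdot|s,a)\|_1\Big\}\le d(i,t).$$
The left side is itself a drift profile, which we call the environment's own profile. Subtracting Bellman equations gives, for every policy $\pi$,
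$$\|Q_i^\pi-Q_t^\pi\|_\infty\le Hd(i,t).\tag{1}$$
The same bound follows for $V^\pi$, $Q^*$ and $V^*$.

**Variation budget.** Let
$$B_r=\sum_{t<T}\|R_{t+1}-R_t\|_\infty,\qquad B_p=\sum_{t<T}\max_{s,a}\|P_{t+1}(\cdot|s,a)-P_t(\cdot|s,a)\|_1.$$
The class $\mathcal E_B$ consists of the environments with $B_r+HB_p\le B$.

**Update and hold.** Write $\pi_t(\cdot|s)\propto\exp(\theta_t(s,\cdot)/\tau)$. The entropy-regularized NPG step toward a forecast $\widetilde Q_t$, with learning rate $\eta$, is (Cen et al., 2022; Lee et al., 2024)
$$\theta_t=\rho\,\theta_{t-1}+\alpha\widetilde Q_t,\qquad \alpha=\frac{\eta\tau}{1-\gamma},\quad\rho=1-\alpha .$$
A hold sets $\theta_t=\theta_{t-1}$. We fix $\alpha\in(0,1/2]$, which expresses that optimization takes time. The case $\tau=0$ is the limit at fixed $\alpha$, where $\pi_t$ is uniform on the maximizers of $\theta_t$.

**Schedules.** To isolate the effect of scheduling, we give the agent exact forecasts. A *schedule* consists of targets $x_1,\dots,x_T\in[T]$ and a set $\mathcal N\subseteq\{2,\dots,T\}$ of hold rounds. It starts from $\theta_1=Q^*_{x_1}$ and uses $\widetilde Q_t=Q^*_{x_t}$ in update rounds. *Continual updating* is the schedule with $x_t=t$ and $\mathcal N=\emptyset$.

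Every schedule has $\theta_t=\sum_jp_t(j)Q_j^*$ for probability vectors $p_t$ satisfying
$$p_t\ge\rho\,p_{t-1}.\tag{2}$$
We call any such sequence of probability vectors *admissible*. This also allows smaller steps and arbitrary averages of past and future optimal $Q$ functions. Define
$$\mathfrak R^*(d)=\inf_{\text{admissible}}\ \sup_{\mathcal E(d)}\ \mathfrak R(T).$$

**Temperature and forecasting error.** Unless stated otherwise, $\tau=0$. If $\tau>0$ and the forecasts have sup-norm error at most $\delta$, all our upper bounds on $\mathfrak R(T)$ hold with the extra term $HT(2\delta+\tau\log|\mathcal A|)$.

## 4. Method

For a probability vector $p$ on $[T]$, define its *lag* at time $t$ and its *dispersion* by
$$\ell(p,t)=\sum_jp(j)\,d(j,t),\qquad D(p)=\min_{y\in[T]}\ell(p,y).$$
A minimizer $y$ is a *center* of $p$. A stale policy has lag but no dispersion, whereas a half-updated policy has both. We also set
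$$\phi(r)=\log(1+Hr).$$
This function is increasing, concave and subadditive.

**Periodic pausing.** This is the algorithm of Lee et al. (2024) with constant durations. Fix $1\le G\le L\le T$ and $t_1\in[L]$. Let $t_1<\dots<t_M$ be all times in $[T]$ congruent to $t_1$ modulo $L$. The target $x_t$ is the first $t_m\ge t$, or $t_M$ if there is none. For each $m<M$, the agent updates in rounds $t_m+1,\dots,t_m+G$. It holds in all other rounds. We will use
$$G^*=\lceil\alpha^{-1}\log H\rceil,\qquad L^*=\lceil\alpha^{-1}H\rceil.$$

**Adaptive pausing.** The second schedule needs no variation budget. In round $t$, it uses only optimal $Q$ functions and distances indexed by times up to $t$.

> **Algorithm 1: Adaptive pausing**
>
> Set $x_1=1$, $p_1=\mathbf 1_1$ and $\theta_1=Q_1^*$. For $t=2,\dots,T$:
>
> 1. Let $r=d(x_{t-1},t)$. With probability $\alpha r/\phi(r)$, read as $0$ if $r=0$, set $x_t=t$. Otherwise set $x_t=x_{t-1}$.
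> 2. If $H\ell(p_{t-1},x_t)\le d(x_t,t)$, hold. Otherwise update toward $Q^*_{x_t}$.
> 3. Execute $\pi_t$.

The probability in line 1 is at most $\alpha/\phi(1)<1$.

## 5. Theoretical Analysis

We first determine the regret of one episode and of the best schedule. We then evaluate the result for specific kinds of drift.

### 5.1 Regret analysis

Let $\pi_p$ be the policy with logits $\sum_jp(j)Q_j^*$, and let
$$F(p,t)=\ell(p,t)+\min\{1,HD(p)\}.$$

**Theorem 5.1 (Regret of a half-updated policy).** *Fix a drift profile $d$.*

*(a) In every environment of $\mathcal E(d)$, for all $p$, $t$ and $y$,*
$$V_t^*(s_0)-V_t^{\pi_p}(s_0)\le2H\big(d(y,t)+\min\{1,H\ell(p,y)\}\big).$$
*In particular, the left side is at most $4HF(p,t)$.*

*(b) For every $\epsilon\in(0,1/2]$, there is an environment in $\mathcal E(d)$, with fixed transitions and $T+O(\log(1/\epsilon))$ states, such that for all $p$ and $t$ simultaneously,*
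$$V_t^*(s_0)-V_t^{\pi_p}(s_0)\ge H\big(F(p,t)/64-\epsilon\big).$$
*This also holds for all sufficiently small $\tau>0$.*

Thus dispersion is $H$ times more expensive than lag, until the regret saturates. To sum this over time, define the cost of a target sequence by
$$J(x)=\underbrace{\sum_{t=1}^Td(x_t,t)}_{\text{staleness}}+\underbrace{\frac1\alpha\sum_{t=2}^T\log\big(1+Hd(x_{t-1},x_t)\big)}_{\text{switching cost}},\qquad J^*(d)=\min_xJ(x).$$

**Lemma 5.2 (Update and hold regret).** *Let $e_t=\ell(p_t,x_t)$. Every schedule satisfies, on all of $\mathcal E(d)$,*
$$\mathfrak R(T)\le4HJ(x)+2H^2\sum_{t\in\mathcal N}e_t.$$
*With the hold rule of Algorithm 1, $\mathfrak R(T)\le6HJ(x)$.*

No choice of forecast times, smaller steps or pauses avoids the switching cost.

**Theorem 5.3 (Hidden switching cost).** *For every drift profile $d$,*
$$\mathfrak R^*(d)\asymp H\,J^*(d).$$
*Moreover, there is a single environment in $\mathcal E(d)$ on which every admissible sequence has $\mathfrak R(T)\gtrsim HJ^*(d)$.*

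Since the environment is fixed first, the lower bound covers randomized schedules, adaptive schedules, and schedules that know the whole future.

### 5.2 Theoretical insight

We begin with the standard measure of non-stationarity. The quantity $\nu=B/(\alpha T)$ is the average drift allowed in $1/\alpha$ rounds, which is the time scale of an update.

**Theorem 5.4 (Optimal regret under a variation budget).** *Let $B>0$ and $T\ge4H/\alpha$, and put $\psi=\min\{1,\sqrt{\nu\log(1+H^2\nu)}\}$.*

*(a) The worst-case regret of continual updating on $\mathcal E_B$ is $\asymp HT\min\{1,H\nu\}$.*

*(b) The smallest worst-case regret of an admissible sequence on $\mathcal E_B$ is $\asymp HT\psi$. If $\psi<1$, periodic pausing attains this order with $G=G^*$ and $L=\lceil\psi/(\alpha\nu)\rceil$.*

*(c) Suppose that $\theta_1$ and the forecasts may be any linear combinations $\sum_jq(j)Q_j^*$ with $\sum_jq(j)=1$ and $\|q\|_1\le W$, where $1\le W\le1/(4\alpha)$. The worst-case regret is still $\gtrsim HT\min\{1,H\nu/W,\sqrt{\nu/W}\}$.*

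*All three lower bounds hold in three-state environments and for every $\tau\ge0$.*

The table lists the orders of $\mathfrak R(T)/(HT)$.

| Drift | Continual updating | Best schedule |
|---|---|---|
| $\nu\le H^{-2}$ | $H\nu$ | $H\nu$ |
| $H^{-2}\le\nu\le H^{-1}$ | $H\nu$ | $\sqrt{\nu\log(1+H^2\nu)}$ |
| $H^{-1}\le\nu\le1/\log H$ | $1$ | $\sqrt{\nu\log H}$ |

Pausing starts to help at $\nu\asymp H^{-2}$. At $\nu=1/H$, continual updating suffers a constant fraction of the largest possible regret, while pausing suffers a fraction of order $\sqrt{\log H/H}$. Tuning the temperature cannot close this gap. Part (c) limits what extrapolating forecasters, such as least-squares fits, can add.

The period in Theorem 5.4 depends on $B$. When the drift has small amplitude, no tuning is needed. Define
$$\Omega(d)=\max_{1\le u\le L^*}\sum_{t=1}^{T-u}d(t,t+u).$$

**Theorem 5.5 (Optimal update and hold durations).** *Let $T\ge L^*$. For every profile $d\le1/H$,*
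$$\mathfrak R^*(d)\asymp H\,\Omega(d).$$
*Periodic pausing with $(G,L)=(G^*,L^*)$ and uniformly random $t_1$ attains this order in expectation, for all such $d$ at once.*

*Conversely, suppose that periodic pausing with some fixed $(G,L)$, and any law of $t_1$, has worst-case expected regret at most $C\mathfrak R^*(d)$ for all such $d$ and all large $T$. If $H$ is large enough in terms of $C$, then*
$$\rho^G\lesssim\frac CH,\qquad \frac{H}{C\alpha}\lesssim L\lesssim\frac{CH}\alpha.$$

The period is therefore forced up to constants, and the smallest sufficient update ratio is $G^*/L^*\asymp(\log H)/H$. The benefit comes from keeping the forecast fixed for a long period. Once $G^*$ steps have been taken, stopping and continuing toward the same forecast satisfy the same bound (Lemma B.1). This differs from the comparison in Lee et al. (2024), which fixes the period and varies only $G$.

The gain over continual updating grows with the roughness of the drift.

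**Corollary 5.6 (Rough drift).** *Let $d(i,t)=\sigma|i-t|^\beta$, where $0<\beta\le1$, $0<\sigma T^\beta\le1/H$ and $T\ge4H/\alpha$. The worst-case regret of continual updating is $\asymp H^2T\sigma\alpha^{-\beta}$, whereas $\mathfrak R^*(d)\asymp H^{1+\beta}T\sigma\alpha^{-\beta}$. Pausing thus gains a factor of order $H^{1-\beta}$.*

Finally, for drift of any amplitude, Algorithm 1 is nearly optimal without knowing the future.

**Proposition 5.7 (Online scheduling).** *For every $d$, Algorithm 1 satisfies, on all of $\mathcal E(d)$,*
$$\mathbb E\,\mathfrak R(T)\lesssim\mathfrak R^*(d)\log H+\alpha^{-1}H\log^2H.$$

## 6. Conclusion

An agent that moves gradually between optimal $Q$ functions can pay much more in transit than it pays for being stale. This creates a switching cost, which determines the optimal schedule and explains why pausing can help when updates are free and forecasts are exact.

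The results are worst-case statements for a given step size. With $\alpha=1$ and exact forecasts, there is no transit and no reason to pause. The lower bounds concern updates toward optimal $Q$ functions, and do not cover on-policy critics or model-based planning. The statistical cost of forecasting enters only through $\delta$. We have not determined whether the factor $\log H$ in Proposition 5.7 is necessary, or whether this mechanism accounts for the experiments of Lee et al. (2024).

## A. Proofs

We repeatedly use $\gamma\ge1/2$, $\gamma H\ge1$ and $\alpha\le\log(1/\rho)\le2\alpha$.

***Proof of Theorem 5.1.*** (a) We include the temperature and the forecasting error. By (1), the logits satisfy $\|\theta-Q_y^*\|_\infty\le\xi:=H\ell(p,y)+\delta$. At every state, the softmax policy $\pi$ satisfies $\sum_a\pi(a|s)\theta(s,a)\ge\max_a\theta(s,a)-\tau\log|\mathcal A|$. Hence
$$V_y^*(s)-\sum_a\pi(a|s)Q_y^*(s,a)\le2\xi+\tau\log|\mathcal A|.$$
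Summing along a discounted trajectory of $\pi$ in $\mathcal M_y$ gives $V_y^*-V_y^\pi\le H(2\xi+\tau\log|\mathcal A|)$. This difference is also at most $H$. By (1), passing from time $y$ to time $t$ adds at most $2Hd(y,t)$. This proves the first bound, with the extra term $H(2\delta+\tau\log|\mathcal A|)$. If $y$ is a center, then $d(y,t)\le D(p)+\ell(p,t)\le2\ell(p,t)$, which gives the second.

(b) The start state will make the agent choose a waiting cost that matches its own dispersion. Let $K=\lceil\log_2(1/\epsilon)\rceil$, and for $0\le k\le K$ put
$$u_k=2^{k-K},\qquad a_k=\frac1{4K}\sum_{j=1}^ku_j,\qquad b_k=\frac12-\frac k{4K}.$$
The states are $s_0$, hubs $h_0,\dots,h_K$, and goals $z_1,\dots,z_T$.

- Goal $z_i$ is absorbing and has reward $-d(i,t)$ at time $t$.
- At hub $h_k$, action $i\in[T]$ has reward $0$ and leads to $z_i$. The action *wait* has reward $-u_k/2$ and stays at $h_k$.
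- At $s_0$, action $(i,k)$ has reward $-a_k$. It leads to $z_i$ with probability $b_k$ and to $h_k$ otherwise.

This environment lies in $\mathcal E(d)$ by the triangle inequality. At time $t$, the actions $t$ and $(t,0)$ show that $V_t^*(h_k)=V_t^*(s_0)=0$. The logits of $\pi_p$ are therefore
$$\theta(h_k,i)=-\gamma H\ell(p,i),\qquad\theta(h_k,\text{wait})=-u_k/2,\qquad\theta(s_0,(i,k))=-a_k-b_k\gamma H\ell(p,i).$$

Put $u=\gamma HD(p)$ and $m=\min\{1,u\}$. Consider any policy supported on maximizers of $\theta$, and any action $(i,k)$ that it plays at $s_0$. Then $i$ is a center and $k$ minimizes $a_k+b_ku$. The increment of this expression from $k-1$ to $k$ is $(u_k-u)/(4K)$. So $u_k\le u$ if $k\ge1$, and $u\le2u_k$ if $k<K$. In all cases $u_k\ge m/2$.

If $k\ge1$, waiting is the unique maximizer at $h_k$, and the policy loses $Hu_k/2$ from there. If $k=0$, then $m\le2^{1-K}$. In both cases, the loss from $h_k$ is nonnegative and at least $H(m/4-2^{-K-1})$. Since $\gamma b_k\ge1/8$ and $\gamma(1-b_k)\ge1/4$, the loss from playing $(i,k)$ is at least
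$$\frac H{16}\big(2d(i,t)+m\big)-\frac{H\epsilon}8.$$
We have $d(i,t)\ge\ell(p,t)-D(p)\ge0$. Also $m\ge D(p)$ and $m\ge\frac12\min\{1,HD(p)\}$. Thus
$$2d(i,t)+m\ge\tfrac12\big(\ell(p,t)-D(p)\big)+\tfrac12D(p)+\tfrac14\min\{1,HD(p)\}\ge\tfrac14F(p,t).$$
Every such policy therefore has regret at least $H(F(p,t)/64-\epsilon/8)$.

Finally, suppose that the stated bound failed along a sequence $\tau_n\to0$. Pass to a subsequence on which $t$ is constant and both the weights and the policies converge. The limit policy is supported on maximizers of the limit logits. Since $F$ and the value of a policy are continuous, this contradicts the preceding bound. ∎

***Proof of Lemma 5.2.*** We have $e_1=0$. For $t\ge2$, let $\bar e_t=\ell(p_{t-1},x_t)$, so that $\bar e_t\le e_{t-1}+d(x_{t-1},x_t)$. In a hold round, $e_t=\bar e_t$. In an update round, $e_t=\rho\bar e_t$, and concavity gives
$$\phi(\bar e_t)-\phi(e_t)\ge\alpha\frac{H\bar e_t}{1+H\bar e_t}\ge\frac\alpha2\min\{1,He_t\}.$$
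By subadditivity, $\phi(\bar e_t)\le\phi(e_{t-1})+\phi(d(x_{t-1},x_t))$. Telescoping yields
$$\sum_{t\notin\mathcal N}\min\{1,He_t\}\le\frac2\alpha\sum_{t=2}^T\phi\big(d(x_{t-1},x_t)\big).$$
Now sum Theorem 5.1(a) with $y=x_t$. Under the hold rule of Algorithm 1, $He_t\le d(x_t,t)$ for $t\in\mathcal N$, which gives the last claim. ∎

***Proof of Theorem 5.3.*** The upper bound is Lemma 5.2 applied to a minimizer of $J$. For the lower bound, write $F_t=F(p_t,t)$. We show that every admissible sequence satisfies
$$J^*(d)\lesssim\sum_tF_t.\tag{3}$$
The theorem then follows from Theorem 5.1(b), with $\epsilon$ a small multiple of $J^*(d)/T$. The case $J^*(d)=0$ is trivial.

Let $y_t$ be a center of $p_t$, and let $D_t=D(p_t)$. For $i\le t$, (2) gives $D_i\le\ell(p_i,y_t)\le\rho^{i-t}D_t$. Therefore
$$d(y_i,y_t)\le D_i+\ell(p_i,y_t)\le2\rho^{i-t}D_t.\tag{4}$$

Put $b=\lceil1/\alpha\rceil$, so that $\rho^{-b}\le e^4$. Split $[T]$ into consecutive blocks of length $b$, allowing only the first block to be shorter. In each block choose a time $a$ minimizing $D_a$, its *anchor*. Call the block *calm* if $HD_a\le1$. In every other block, $F_t\ge1$ throughout.

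On a calm block with anchor $a$, set $x_t=y_a$. On other blocks, keep the preceding value. Before the first calm block, use that block's value. If no block is calm, take $x$ constant.

*Staleness.* Outside calm blocks, $d(x_t,t)\le1\le F_t$. In a calm block, $D_a\le D_t\le\ell(p_t,t)$, so (4) gives
$$d(x_t,t)\le d(y_a,y_t)+d(y_t,t)\le(2e^4+2)\,\ell(p_t,t)\lesssim F_t.$$

*Switching cost.* Let $a'<a$ be the anchors of successive calm blocks, with $n$ other blocks between them. By (4), $d(y_{a'},y_a)\le2e^{4n+8}D_a$. Hence
$$\frac1\alpha\phi\big(d(y_{a'},y_a)\big)\le4nb+2e^8\,bHD_a.$$
The $n$ intermediate blocks and the block of $a$ all have length $b$. The sum of $F_t$ is at least $nb$ over the former and at least $bHD_a$ over the latter. Different switches are charged to disjoint blocks, and (3) follows. ∎

***Proof of Theorem 5.4.*** We prove (b) first.

(b) If $\nu\log(1+H^2\nu)>1$, the upper bound is trivial. For the lower bound we may then decrease $B$ until equality holds. So assume that $\psi^2=\nu\log(1+z)\le1$, where $z=H^2\nu$.

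Since $z/(1+z)\le\log(1+z)\le z$, the number $H\psi=\sqrt{z\log(1+z)}$ lies between $\sqrt{1+z}-1$ and $z$. Thus
$$\frac{\psi^2}{2\nu}\le\phi(\psi)\le\frac{\psi^2}\nu.\tag{5}$$

Next, $\log H\le\psi/\nu\le H$. The right inequality follows from $\log(1+z)\le z$. For the left one, if $\nu\ge1/H$, then $\psi/\nu=\log(1+z)/\psi\ge\log H$. If $\nu<1/H$, then $(\psi/\nu)^2=\log(1+H^2\nu)/\nu\ge H\log(1+H)$, because this ratio decreases in $\nu$. Consequently $L=\lceil\psi/(\alpha\nu)\rceil$ satisfies
$$G^*\le L\le\frac{2\psi}{\alpha\nu}\le\frac T2.$$

For the upper bound, apply Lemma B.1 with the environment's own profile. We have $\sum_td(x_t,t)\le LB$, $\sum_md_m\le B$, and $LB\le2\psi T$. There are at most $T/L$ terms $d_m$. By concavity, $\alpha\nu L\ge\psi$ and (5),
$$\frac1\alpha\sum_m\phi(d_m)\le\frac T{\alpha L}\phi(\alpha\nu L)\le\frac{T\nu}\psi\phi(\psi)\le T\psi.$$
Hence $\mathfrak R(T)\lesssim HT\psi$.

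For the lower bound, use the environment of Lemma B.2 with $r=\psi$ and this $L$. Its variation is at most $rT/L\le B$. Consider a full period of $2L$ rounds. If $w_t\ge\kappa$ throughout either half, the period costs at least $LHr/16$. Otherwise, the weight that $p_t$ gives to phase $+$ falls from above $1-\kappa$ to below $\kappa$ within the period. By (2) and Lemmas B.2 and B.3, the period then costs at least
$$\frac{cH}{16\alpha}\log\frac{1-\kappa}\kappa\ge\frac{H\phi(r)}{128\alpha}.$$
To check this inequality, suppose first that $\gamma Hr\le4$. Then $c\ge Hr/8\ge\phi(r)/8$ and $\kappa=1/4$. Otherwise $c=1$, and $(1-\kappa)/\kappa=\gamma Hr-1\ge\sqrt{1+2\gamma Hr}\ge\sqrt{1+Hr}$.

By (5), $\phi(r)/\alpha\ge rL/4$. There are at least $T/(4L)$ full periods, so $\mathfrak R(T)\gtrsim HT\psi$.

(a) Lemma 5.2 and $\phi(r)\le Hr$ give $\mathfrak R(T)\le4H^2B/\alpha=4H^2\nu T$. Also $\mathfrak R(T)\le HT$.

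For the lower bound, use Lemma B.2 with $r=\min\{1,\nu\}$ and $L=\lceil2/\alpha\rceil$. The variation is at most $B$. At the end of every half-period, continual updating has $w_t\le\rho^L<1/4$. By Lemma B.3, every full period contains at least $1/(4\alpha)$ rounds with $w_t\in[1/4,3/4]$. Each costs at least $cH/4\ge H\min\{1,H\nu\}/32$, and there are $\gtrsim\alpha T$ full periods.

(c) Put $\nu'=\nu/W$. By decreasing $B$, we may assume that $\nu'\le1$. Use Lemma B.2 with $r=\min\{H\nu',\sqrt{\nu'}\}$ and $L=\lceil r/(\alpha\nu)\rceil$. The variation is at most $B$. Since $\nu'\le r\le H\nu'$, we have $L\le2r/(\alpha\nu)\le T/2$.

The total coefficient of phase $+$, in any forecast and hence in any $\theta_t$, lies in $[(1-W)/2,(1+W)/2]$. It therefore changes by at most $\alpha W$ per round. Repeat the argument of (b) with the threshold $1/4$ and the second part of Lemma B.3. Every full period costs at least $\frac H{16}\min\{Lr,\ c/(\alpha W)\}$. Finally,
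$$\frac c{\alpha W}\ge\frac{\nu'\min\{1,Hr\}}{8\alpha\nu}\ge\frac{r^2}{8\alpha\nu}\ge\frac{rL}{16},$$
so $\mathfrak R(T)\gtrsim HTr$. ∎

***Proof of Theorem 5.5.*** Take $L=L^*$. Each time in $[T]$ is one of the $t_m$ with probability $1/L$, and always $|x_t-t|<L$. Hence
$$\mathbb E\sum_td(x_t,t)\le2\Omega(d),\qquad\mathbb E\sum_md_m\le\Omega(d)/L.$$
Since $\phi(r)/\alpha\le Lr$, the bound of Lemma B.1 has expectation at most $20H\Omega(d)$. That bound depends on the environment only through $d$, so also $\mathfrak R^*(d)\le20H\Omega(d)$.

For any sequence $x$ and any $u\le L$,
$$d(t,t+u)\le d(t,x_t)+\sum_{j=t+1}^{t+u}d(x_{j-1},x_j)+d(x_{t+u},t+u).$$
Sum over $t$. Since $L\le2H/\alpha$ and $\phi(r)\ge Hr/2$ for $r\le1/H$, we obtain $\Omega(d)\le4J^*(d)$. Theorem 5.3 completes the first part.

For the converse, Theorem 5.1(b) with $\epsilon\to0$ shows that the worst-case expected regret is at least $\frac H{64}\mathbb E\sum_tF_t$. We test two profiles.

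First let $d(i,t)=1/H$ for all $i\ne t$. A constant target gives $\mathfrak R^*(d)\le4T$, and $F_t\ge1-\max_jp_t(j)$. After a bounded number of rounds, every atom of $p_t$ is at most $1-\rho^G$. Letting $T\to\infty$ gives $\rho^G\le256C/H$, which is below $1/4$ for large $H$.

During the $m$th update phase, the weight of $\{t_1,\dots,t_m\}$ therefore falls from $1$ to below $1/4$. By Lemma B.3, it lies in $[1/4,3/4]$ for at least $1/(4\alpha)$ rounds, and $F_t\ge1/4$ in each of them. Thus $H/(\alpha L)\lesssim C$.

Next let $d(i,t)=|i-t|/(HT)$. By the first part, $\mathfrak R^*(d)\lesssim H/\alpha$. Each $p_t$ is supported on the grid $\{t_m\}$. For $L\ge2$, the average distance from $t$ to this grid is $\gtrsim L$, so $\sum_tF_t\gtrsim L/H$. Thus $L\lesssim CH/\alpha$. ∎

***Proof of Corollary 5.6.*** Since $L^*\le T/2$, we have $\Omega(d)\asymp T\sigma(H/\alpha)^\beta$. Theorem 5.5 gives the order of $\mathfrak R^*(d)$.

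Under continual updating, $\sum_jp_t(j)(t-j)\le1/\alpha$. Jensen's inequality gives $\ell(p_t,t)\le\sigma\alpha^{-\beta}$, and Theorem 5.1(a) with $y=t$ gives the upper bound.

For $t\ge1+2/\alpha$, we have $p_t(1)\le1/4$, and every other atom is at most $\alpha$. Let $k=\max\{1,\lfloor1/(4\alpha)\rfloor\}\ge1/(8\alpha)$. Any $2k-1$ consecutive times carry mass at most $3/4$. Hence $D(p_t)\ge\sigma k^\beta/4$ in at least half of the rounds. Since $HD(p_t)\le1$, Theorem 5.1(b) gives the lower bound. ∎

***Proof of Proposition 5.7.*** Let $x^*$ minimize $J$. Put $\lambda=\phi(1)$ and $\Lambda=6(1+\lambda)$, and define the potential
$$\Phi_t=\frac\Lambda\alpha\phi\big(d(x_t,x_t^*)\big).$$
In round $t\ge2$, first replace $x^*_{t-1}$ by $x_t^*$. By subadditivity, this raises the potential by at most $\Lambda$ times the switching cost of $x^*$ in that round.

Now let $r=d(x_{t-1},t)$, $a=d(x_{t-1},x_t^*)$ and $o=d(x_t^*,t)$. If $r=0$, the algorithm pays nothing and does not move. Otherwise, its expected contribution to $J$ plus the expected change of potential from its own move is at most
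$$\Delta=2r+\Lambda\frac r{\phi(r)}\big(\phi(o)-\phi(a)\big).$$
If $r\le3o$, then $\phi(o)\le\phi(a)+\phi(r)$ gives $\Delta\le3(2+\Lambda)o$. If $r>3o$, then $a>2r/3$, and
$$\phi(a)-\phi(o)\ge\frac{r\phi'(r)}3\ge\frac{\phi(r)}{3(1+\lambda)}.$$
The last step uses $\phi(r)/(r\phi'(r))=\phi(r)/(Hr)+\phi(r)\le1+\lambda$. In this case $\Delta\le0$.

Summing over rounds gives $\mathbb EJ(x)\le3(2+\Lambda)J^*(d)+\Phi_1$, where $\Phi_1\le\Lambda\lambda/\alpha$. Lemma 5.2 and Theorem 5.3 finish the proof. ∎

## B. Supplementary lemmas

**Lemma B.1 (Regret of periodic pausing).** *Let $G^*\le G\le L\le T$ and $d_m=d(t_m,t_{m+1})$. On all of $\mathcal E(d)$,*
$$\mathfrak R(T)\le4H\Big(\sum_td(x_t,t)+\sum_{m<M}\Big(\frac{\phi(d_m)}\alpha+2Ld_m\Big)\Big).$$

*Proof.* Let $E_m=e_{t_m}$. Then $E_1=0$, and $\rho^G\le1/H$ gives $E_{m+1}\le(E_m+d_m)/H$. Therefore $\sum_mE_m\le\frac2H\sum_md_m$. A hold round with target $t_m$ has $e_t=E_m$, and each target is used for at most $2L$ rounds. Apply Lemma 5.2. ∎

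**Lemma B.2 (Two-goal environment).** *Let $r\in(0,1]$ and $L\in\mathbb N$. Assign phases $+$ and $-$ alternately to runs of $L$ rounds, starting with $+$. Put*
$$c=\min\{1,\gamma Hr/4\},\qquad\kappa=c/(\gamma Hr)\le1/4.$$
*There is a three-state environment with $B_p=0$ and $B_r\le rT/L$ that has the following property. Let $\theta_t$ be any affine combination of the $Q_j^*$, and let $w_t$ be the total coefficient of the phase opposite to that of $t$. For every $\tau\ge0$, the regret in round $t$ is at least $cH/4$ if $\kappa\le w_t\le1-\kappa$, and at least $Hr/16$ whenever $w_t\ge\kappa$.*

*Proof.* The states are $s_0$ and two absorbing goals $z_+$ and $z_-$. The goal matching the current phase has reward $0$, and the other has reward $-r$. At $s_0$, two actions with reward $0$ lead to the two goals. There are also $\lceil2H\rceil$ copies of a waiting action, which has reward $-c$ and stays at $s_0$.

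Since $V_j^*(s_0)=0$ for all $j$, the logits of the right goal, the wrong goal and waiting are $-\gamma Hr$ times $w_t$, $1-w_t$ and $\kappa$, respectively. Let $q$ be the total probability of waiting and $q'$ the probability of the wrong goal. The regret equals
$$\frac{qc+q'\gamma Hr}{q/H+(1-q)}.$$

If $\kappa\le w_t\le1-\kappa$, each waiting action is at least as likely as each goal. Then $q\ge1-1/H\ge1/2$, and the regret is at least $cH/4$.

If $w_t\ge1/2$, then $q'\ge(1-q)/2$, and the regret is at least $\min\{cH,\gamma Hr/2\}$.

Since $c\ge r/4$, both bounds are at least $Hr/16$. ∎

**Lemma B.3 (Crossing time).** *Let $0<\kappa\le1/4$, and suppose that a real sequence has $v_i>1-\kappa$ and $v_j<\kappa$ for some $i<j$. Let $n$ be the number of times $t$ with $i<t<j$ and $v_t\in[\kappa,1-\kappa]$.*

1. *If $v_t\ge\rho v_{t-1}$ for all $t$, then $n\ge\frac1{4\alpha}\log\frac{1-\kappa}\kappa$.*
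2. *If $\kappa=1/4$ and $|v_t-v_{t-1}|\le\zeta\le1/4$ for all $t$, then $n\ge1/(4\zeta)$.*

*Proof.* Shrink $[i,j]$ so that the endpoint conditions still hold and all intermediate values lie in $[\kappa,1-\kappa]$. In the first case, $\rho^{j-i}(1-\kappa)<\kappa$, so $j-i>\frac1{2\alpha}\log\frac{1-\kappa}\kappa>1$. In the second case, $j-i>1/(2\zeta)>1$. In both cases $j-i\ge2$, and so $n\ge j-i-1\ge(j-i)/2$. ∎
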